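# Short Proofs for Bounded Fitting in Expressive Description Logics

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounded fitting learns a formula from labeled examples by trying larger and larger size bounds. For the description logic $\mathcal{ALCQI}(f)$, Funk, Jung, and Voellmer classify the decision problem behind this search as NP-complete, even for two examples over a fixed signature. We give a short proof based on two examples that differ in a single fact. It requires no normal forms and no rewriting of concepts. We also derive their sufficient conditions for bounded fitting to be an Occam algorithm from one counting lemma.

## 1 Introduction

Given a database with positive and negative examples, the goal of concept learning is to find a description logic (DL) concept that separates them. *Bounded fitting* asks, for $k=1,2,\ldots$, whether a concept of size $k$ does so, and returns the first one it finds. Two questions arise: how hard is a single stage, and how well does the result generalize?

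Funk, Jung, and Voellmer [2026] address both for $\mathcal{ALCQI}(f)$, which adds number restrictions, inverse roles, and feature comparisons to $\mathcal{ALC}$. Their Theorem 3 states that a single stage is NP-complete, and it has by far the longest proof in their paper. Their Theorems 4 and 6 give conditions under which bounded fitting is an Occam algorithm. We reprove all three at full strength, using only the NP-hardness of CNF satisfiability [Cook, 1971].

Our first and main contribution is a simpler proof of NP-hardness. The original proof reduces from hitting set and relates five statements. It eliminates counting, passes to a minimal concept in negation normal form, and rewrites that concept into a sequence of existential restrictions through a long case distinction. We avoid these steps by letting the two examples differ in one fact only. This fact is so far from the examples that reaching it uses up the whole size bound, which leaves no room for Boolean operators, inverse roles, or features. Counting then has to be considered only at the root.

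Our second contribution is a joint proof of the two Occam theorems. Here we keep the original counting idea, and the gain is more modest: one estimate covers all cases, with a bound that does not depend on the number of examples.

**Related Work** The closest work is [Funk et al., 2026], together with its predecessor for $\mathcal{ALC}$ [Funk et al., 2025]. We take from the former the use of many copies to defeat counting, and the observation that few feature values are visible under bounded outdegree. Counting small concepts to obtain Occam algorithms is standard [Blumer et al., 1989; ten Cate et al., 2023].

Representing a clause by an automaton for its falsifying assignments goes back to Hunt [1973]. Martens and Groote [2023] use this encoding to show that minimizing distinguishing Hennessy–Milner formulas is NP-hard. We borrow their idea of a size bound that equals the necessary modal depth. Their logic has neither counting nor inverses, and their signature grows with the input. What we add is the one-fact difference between the examples, combined with padding that saturates the count at the root whichever truth value is counted.

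## 2 Background

We use the setting of Funk et al. [2026]. $\mathcal{ALCQI}(f)$ *concepts* are given by

$$C,D ::= \top \mid A \mid \neg C \mid C\sqcap D \mid (\bowtie q\ R.C) \mid (f\bowtie v).$$

Here $A$ is a concept name, ${\bowtie}\in\{\le,\ge\}$, $q\ge 0$, and $R$ is a role name $r$ or its inverse $r^-$. Further, $v$ is a value from the totally ordered domain of the feature name $f$. We call $(\bowtie q\ R.C)$ a *restriction* and write $\exists R.C$ for $(\ge 1\ R.C)$. Fragments are named as usual.

A *database* $I$ is a finite set of facts $A(a)$, $r(a,b)$, and $f(a,v)$, with at most one value per individual and feature. Its individuals form the set $\mathsf{adom}(I)$. If $r(a,b)\in I$, then $b$ is an *$r$-successor* of $a$, and $a$ is an *$r^-$-successor* of $b$. A *walk labeled $R_1\cdots R_t$* is a sequence $a_0,\ldots,a_t$ in which each $a_i$ is an $R_i$-successor of $a_{i-1}$. A *$\Sigma$-database* uses only names from the finite set $\Sigma$.

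We write $C^I$ for the set of individuals at which $C$ holds. Concept names and Boolean operators have their usual meaning. The restriction $(\bowtie q\ R.C)$ holds at $a$ if the number of $R$-successors of $a$ in $C^I$ is $\bowtie q$. The comparison $(f\bowtie v)$ holds at $a$ if $f(a,v')\in I$ for some $v'\bowtie v$.

Numbers are coded in unary. Thus the *size* $\|C\|$ bounds both the number of nodes in the syntax tree of $C$ and every number $q$ in $C$. As in the hardness proof of Funk et al. [2026], the concept $\exists r_1.\cdots\exists r_t.A$ has size $t+1$. The appendix treats encodings that charge several symbols per restriction.

**Fitting Problems** A concept $C$ *fits* $P,N\subseteq\mathsf{adom}(I)$ if $P\subseteq C^I$ and $N\cap C^I=\emptyset$. The *size-restricted fitting problem* asks, given $I,P,N$ and a number $k$ in unary, whether some concept of size at most $k$ fits.

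**Occam Algorithms** A set of concepts *shatters* $S\subseteq\mathsf{adom}(I)$ if every subset of $S$ equals $C^I\cap S$ for one of its members $C$. Its *VC-dimension* is the supremum of the cardinalities of shattered sets.

For a fitting algorithm $\mathbf A$, let $\mathcal H^{\mathbf A}(\Sigma,s,m)$ collect its outputs on all $\Sigma$-databases with $m$ examples that admit a fitting concept of size at most $s$. The algorithm is *Occam* if this set has VC-dimension at most $p(s,|\Sigma|)\cdot m^\alpha$, for a fixed polynomial $p$ and a fixed $\alpha\in[0,1)$. If the inputs are restricted to a class of databases, shattering refers to the same class. The algorithm is *complete* if it finds a fitting concept whenever one exists.

## 3 Size-Restricted Fitting for $\mathcal{ALCQI}(f)$

We start with the complexity of a single stage.

**Theorem 1** (Funk et al., 2026, Theorem 3). *Size-restricted fitting for $\mathcal{ALCQI}(f)$ is NP-complete. It is NP-hard even for one positive and one negative example in an $\{A,r,s\}$-database, where $A$ is a concept name and $r,s$ are role names.*

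For membership in NP, guess a concept of size at most $k$ and compute the extensions of its subconcepts bottom-up in polynomial time.

For hardness, we first observe that a concept can detect a fact only by walking to it. Let $J$ be a database, $e\in\mathsf{adom}(J)$, and $J^+=J\cup\{A(e)\}$. We say that $C$ *changes at* $d$ if $d$ belongs to exactly one of $C^J$ and $C^{J^+}$. The next lemma is a form of the familiar locality of modal logic.

**Lemma 1.** *If $C$ changes at $d$, then $C$ has a leaf $A$ such that the roles of the restrictions above this leaf, read from the root, label a walk from $d$ to $e$ in $J$.*

*Proof.* We use induction on $C$. A leaf changes at $d$ only if it is $A$ and $d=e$. If a negation or conjunction changes at $d$, then so does one of its arguments. If $(\bowtie q\ R.D)$ changes at $d$, then $D$ changes at some $R$-successor of $d$, since $d$ has the same successors in both databases. We prepend this step to the walk obtained for $D$. ∎

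We reduce from satisfiability. Let $\varphi$ be a CNF formula over $x_1,\ldots,x_n$, and set $k=n+2$. We identify a word $w\in\{r,s\}^n$ with the assignment that makes $x_i$ true iff $w_i=r$.

For a clause $c$, a *$c$-path* has individuals $d_0,\ldots,d_n$ and, for $1\le i\le n$, the facts

$$r(d_{i-1},d_i)\ \text{ if } x_i\notin c,\qquad\qquad s(d_{i-1},d_i)\ \text{ if } \neg x_i\notin c.$$

The path is *marked* if it also has the fact $A(d_n)$. It *carries* $w$ if $d_0,\ldots,d_n$ is a walk labeled $w$. By construction,

$$\text{a } c\text{-path carries } w \quad\text{iff}\quad w \text{ falsifies } c. \tag{1}$$

In particular, a path for the empty clause carries every $w$.

**Example 1.** For $n=3$ and $c=x_1\vee\neg x_3$, a $c$-path has the form

$$d_0\xrightarrow{\ s\ }d_1\xrightarrow{\ r,\,s\ }d_2\xrightarrow{\ r\ }d_3 .$$

It carries $srr$ and $ssr$, the two assignments that falsify $c$.

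The database $J$ has a root $o$ with an $r$-edge to the first individual of each of the following disjoint paths:

- $k+1$ marked $c$-paths for every clause $c$ of $\varphi$;
- $k+2$ unmarked paths for the empty clause.

Let $e$ be the last individual of one unmarked path, and let $J^+=J\cup\{A(e)\}$.

**Lemma 2.**

1. *If $\varphi$ is satisfiable, then some concept of size $k$ holds at $o$ in $J^+$ but not in $J$.*
2. *If some $\mathcal{ALCQI}(f)$ concept of size at most $k$ changes at $o$, then $\varphi$ is satisfiable.*

*Proof.* For Point 1, let $w$ satisfy $\varphi$. The concept $\exists r.\exists w_1.\cdots\exists w_n.A$ has size $k$, and it holds at $o$ iff some marked path carries $w$. In $J^+$, the path of $e$ does. In $J$, no marked path does, by (1).

For Point 2, let $C$ change at $o$, with $\|C\|\le k$. Every walk from $o$ to $e$ has at least $n+1$ steps, and a walk with exactly $n+1$ steps uses no inverse role. Since $C$ has at most $n+2$ nodes, the leaf and the restrictions given by Lemma 1 are all of $C$. Hence

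$$C=(\bowtie q\ r.D),\qquad D=(\bowtie_1 q_1\ w_1.\ \cdots\ (\bowtie_n q_n\ w_n.A)\cdots),$$

with $q\le k$ and $w\in\{r,s\}^n$. We show that $w$ satisfies $\varphi$.

On a path that carries $w$, the only $w_i$-successor of $d_{i-1}$ is $d_i$. So the truth value of $D$ at the start of such a path, in either database, depends only on whether the path is marked.

As $C$ changes at $o$, the concept $D$ changes at the start of some path. This is the path of $e$, because $D$ has no inverse roles. That path carries $w$, and $D$ holds at its start in one of the two databases. Therefore $D$ holds at the start of all marked paths carrying $w$, or at the start of all unmarked paths carrying $w$.

Suppose that $w$ falsifies a clause of $\varphi$. By (1), both $J$ and $J^+$ then contain at least $k+1$ paths of each of these two kinds. In both databases, $o$ thus has more than $q$ successors along $r$ that satisfy $D$. So $C$ does not change at $o$, a contradiction. ∎

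To finish the proof of Theorem 1, let $I$ be the disjoint union of $J^+$ and $J$, with respective roots $a$ and $b$. This is an $\{A,r,s\}$-database, computable in polynomial time. Whether a concept holds at an individual depends only on the connected component of that individual. By Lemma 2, a concept of size at most $k$ therefore fits $\{a\},\{b\}$ in $I$ iff $\varphi$ is satisfiable. ∎

The concept in Point 1 uses only existential restrictions. The same reduction thus gives hardness for $\mathcal{EL}$ and for every logic between $\mathcal{EL}$ and $\mathcal{ALCQI}(f)$.

**Remark.** Our proof also closes a gap in the arXiv version of [Funk et al., 2026]. Claim 5 of the proof there asserts that a fitting sequence of existential restrictions cannot end in $\top$. In the database constructed there for the sets $\{1,3\},\{2,4\}$, however, $\exists r.\exists s.\exists s.\exists s.\top$ fits: each path below the negative example lacks one of the first two $s$-detours. This concept has size 5. A hitting set of size 1 corresponds to the size bound 7, but no such hitting set exists.

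## 4 Bounded Fitting with Number Restrictions and Features

We turn to generalization and consider two algorithms of Funk et al. [2026]. Both return concepts over the names that occur in the input database $I$.

- In stage $k$, algorithm $\mathbf A_g$ searches for a fitting $\mathcal{ALCQ}$ concept with at most $k$ nodes and with numbers at most $g(k)$.
- Algorithm $\mathbf A_f$ is for $\mathcal{ALC}(f)$. For every value $v$ that a feature $f$ takes in $I$, it treats $(f\ge v)$ as an additional concept name. It returns a smallest fitting $\mathcal{ALC}$ concept over the enlarged set of names.

Counting only operators, or allowing $\sqcup$ and $\forall$ as nodes, changes node counts by a constant factor and does not affect the arguments below.

**Theorem 2** (Funk et al., 2026, Theorems 4 and 6).

1. *If $g\in\Omega(k)\cap O(2^{p(k)})$ for a polynomial $p$, then $\mathbf A_g$ is a complete Occam algorithm.*
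2. *$\mathbf A_f$ is an Occam algorithm on every class of databases in which the outdegree, or the cardinality of the feature domains, is bounded by a constant.*

Both points follow from the next lemma. Logarithms are to base 2.

**Lemma 3.** *Let $k,\ell\ge1$. Suppose that every individual of $I$ has at most $\ell$ outgoing role facts, or that every feature in $\Sigma$ takes at most $\ell$ values in $I$. If $S$ is shattered in $I$ by the $\mathcal{ALCQ}(f)$ concepts over $\Sigma$ with at most $k$ nodes and numbers at most $M$, then*

$$|S|\ \le\ 2k\log\bigl(4(|\Sigma|+1)(M+1)\bigr)+2k^2\log(\ell+1)+4k^2 .$$

*Proof.* Let $d=|S|\ge1$, and let $U$ be the set of individuals reachable from $S$ in at most $k$ forward steps. Under either assumption, each feature in $\Sigma$ takes at most $u=d(\ell+1)^k$ values on $U$. Its comparisons therefore define at most $2(u+1)\le 4u$ subsets of $U$.

Write a concept $C$ in prefix notation with one letter per node, padded with blanks to length $k$. Record each comparison only by the subset of $U$ that it defines. This word determines $C^I\cap S$, since evaluating $C$ on $S$ inspects its leaves only on $U$.

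We need four letters for $\top,\neg,\sqcap$ and the blank, and at most $4(M+1)u$ letters for each name in $\Sigma$. As $S$ is shattered,

$$2^d\le\bigl(4(|\Sigma|+1)(M+1)\,d\,(\ell+1)^k\bigr)^k .$$

Take logarithms and use $k\log d\le 2k\sqrt d\le d/2+2k^2$. ∎

*Proof of Theorem 2.* Suppose that a concept $C$ of the respective logic fits and has size at most $s$. Any leaf or restriction whose name does not occur in $I$ can be replaced by $\top$ or $\neg\top$. We may thus assume that $C$ uses only names from $I$, has at most $2s$ nodes, and has numbers at most $s$.

For Point 1, $g\in\Omega(k)$ gives an integer constant $c\ge2$ with $g(cs)\ge s$ for all $s\ge1$. So $C$ is a candidate in stage $cs$, and $\mathbf A_g$ stops by then. This proves completeness. The output has at most $cs$ nodes, and its numbers are at most $M=\max_{k\le cs}g(k)\le 2^{\mathrm{poly}(s)}$. Apply Lemma 3 with $\ell=1$ and with the features removed from $\Sigma$.

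For Point 2, let $v_0$ be the least value of a feature $f$ in $I$. In $I$, every comparison on $f$ has the same extension as one of

$$\neg\top,\qquad (f\ge v'),\qquad (f\ge v_0)\sqcap\neg(f\ge v'),$$

where $v'$ is a value of $f$ in $I$. So $\mathbf A_f$ has a fitting candidate with $O(s)$ nodes, and its output has $O(s)$ nodes as well. Apply Lemma 3 with $M=1$ and with the constant $\ell$ of the class.

In both cases, the VC-dimension of $\mathcal H^{\mathbf A}(\Sigma,s,m)$ is bounded by a polynomial in $s$ and $|\Sigma|$. The Occam condition thus holds with $\alpha=0$. ∎

## 5 Conclusion

The hardness of size-restricted fitting for $\mathcal{ALCQI}(f)$ can be shown without analyzing minimal fitting concepts. When the examples differ in one distant fact, the size bound fixes the shape of every fitting concept, and its roles spell out a satisfying assignment. Locality also yields the Occam guarantees, since a small concept inspects only a small part of a database of bounded outdegree.

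## A Additional Details for Section 3

We show that Theorem 1 does not depend on charging one symbol for $\exists r$. Consider a string encoding with unary numbers in which every node has a positive cost and names cost 1. Let $\gamma$ be the least cost of a restriction node. It is attained by $\exists r$ or, if $\exists r$ is spelled out and 0 has a shorter code than 1, by $(\le 0\ r.\,\cdot)$.

Run the reduction with $k=\gamma(n+1)+1$. The proof of Point 2 of Lemma 2 still applies, because $n+1$ restrictions and the leaf $A$ again exhaust the size bound. If $\exists r$ costs $\gamma$, then Point 1 is unchanged as well.

Otherwise, first rename each variable $x_i$ to $x_{2i}$, so that $n$ is even and only variables with even index occur in $\varphi$. For a satisfying assignment $w$, let

$$D=(\le0\ w_1.\ \cdots\ (\le0\ w_n.A)\cdots).$$

Along an existing edge of a path, each of these restrictions negates the truth value of its argument. There are two cases.

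- If a path carries $w$, then $D$ holds at its start iff the path is marked, since $n$ is even.
- If it does not, let $i$ be the first position at which the $w_i$-edge is missing. Then $i$ is even. The $i$-th restriction holds at $d_{i-1}$, and this value is negated $i-1$ times, so $D$ fails at the start.

Thus $D$ holds at the start of a path iff the path is marked and carries $w$. The concept $(\le0\ r.D)$ has size $k$ and holds at $o$ in $J$ but not in $J^+$. The reduction is therefore correct with $b$ as the positive and $a$ as the negative example.
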